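# A Short Proof of the Solution to Covariance Steering with Hybrid Transitions

Claude

*Autonomous unpublished manuscript*

## Abstract

This note considers the optimal steering of a linear stochastic system between two nondegenerate Gaussian distributions when the state undergoes a linear jump at a prescribed time. Yu, Frias Franco, Johnson and Chen gave a closed-form solution for invertible jumps and a semidefinite program (SDP) for general ones. We derive both from one classical identity for the deterministic cost of joining two states. We assume that the system is reachable and that its Riccati equation has at least one solution, which is automatic for nonnegative state costs. The steering problem then reduces to a quadratic matrix equation with a single positive definite root. The proof uses no symplectic identities, escape-time analysis, path measures or regularization, and it gives a closed form for singular and rectangular jumps as well. When each mode is controllable and its unconstrained regulator exists, the same identity proves the equivalence with the SDP. The printed SDP needs one additional term when there is a state cost after the jump, and we prove the corrected statement.

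**Key words:** Stochastic control, covariance steering, hybrid systems, Riccati equation

## 1 Introduction

Covariance control treats the spread of the state as a design specification. It began as a theory of stationary covariances [6] and was later developed on finite horizons, where the optimal feedback between Gaussian marginals is known in closed form [3, 4]. Systems with impacts call for an extension, because their state jumps and may change dimension. To first order, such an event acts on deviations from a nominal trajectory through the saltation matrix $\Xi$ [9].

Yu, Frias Franco, Johnson and Chen [12] formulated the resulting Hybrid Covariance Steering (H-CS) problem and stated two main theorems. For invertible $\Xi$, their Theorem 1 gives the initial values of two coupled Riccati equations. Its proof extends six symplectic identities and a monotonicity property to a hybrid transition matrix, and then selects a root by the escape-time argument of [4]. For general $\Xi$, their Theorem 2 gives an SDP. Its proof uses Girsanov's theorem, a decomposition of relative entropy, and a perturbation of the singular post-event covariance.

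This note replaces both arguments by a single one. Every solution $\Pi$ of the Riccati equation gives an expression for the least deterministic cost of joining two states, and that cost does not depend on $\Pi$. Comparing coefficients shows that the solutions are parametrized by their inverse closed-loop Gramians $R$. The covariance constraint then reads

$$R\Sigma_TR-\epsilon R=\text{a known positive semidefinite matrix}.$$

Since $R$ is positive definite, only one root is available. All equations are solved backward in time, so $\Xi$ need not be invertible. Under the assumptions of Section 3, we obtain a closed form for every $\Xi$ (Theorem 1) and the first theorem of [12] as a special case (Theorem 2). Under the mode-wise assumptions needed to write down the SDP, we also obtain the second theorem of [12], in corrected form (Theorem 3).

The ingredients have a history. For smooth systems, the identity for the two-point cost is classical [2]. Teter, Wang, Shivakumar and Halder [11] used it, and its independence of the Riccati solution, to compute Schrödinger bridge kernels. The closest proof is that of Liu and Tsiotras [10, Section V], for systems with no jump and no state cost. They solve the Riccati equation explicitly, using inverse transition matrices, and complete a square in the terminal covariance. Our Lemma 4 is a backward version of their Lemma 2. Quadratic equations of the same type appear in Gaussian entropic transport [1, 7], and terminal-value formulas for smooth systems appear in [5] and [12, Remark 1].

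What we add is the use of the two-point cost to carry the whole argument through a jump of any rank, with a state cost, and to solve the SDP by inspection. We know of no earlier closed form for noninvertible $\Xi$.

Section 2 collects elementary facts and Section 3 states the problem. Section 4 solves it for arbitrary jumps. Sections 5 and 6 deduce the two theorems of [12]. Section 7 works an example, and Section 8 concludes.

## 2 Preliminaries

A prime denotes transposition. Square roots of positive semidefinite matrices are the positive semidefinite ones. The noise intensity $\epsilon>0$ is fixed.

### 2.1 Minimum Energy

Let $G(t)$ be a piecewise continuous matrix function on $[a,b]$ and let $S=\int_a^bGG'dt$. The map $v\mapsto\int_a^bGv\,dt$ on $L^2$ is onto exactly when $S\succ0$. In that case, let $v_d=G'S^{-1}d$. Expanding the square shows that every finite-energy process $v$ with $\mathbb E\int_a^bGv\,dt=d$ satisfies

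$$\mathbb E\int_a^b\|v\|^2dt=d'S^{-1}d+\mathbb E\int_a^b\|v-v_d\|^2dt.\tag{1}$$

### 2.2 Two Matrix Facts

For $\Sigma\succ0$ and $C\succeq0$, define

$$\Theta(\Sigma,C)\triangleq\Sigma^{-\frac12}\Big(\frac{\epsilon^2}{4}I+\Sigma^{\frac12}C\,\Sigma^{\frac12}\Big)^{\frac12}\Sigma^{-\frac12}.\tag{2}$$

**Lemma 1.** *The only positive definite solution of $R\Sigma R-\epsilon R=C$ is $R=\Theta(\Sigma,C)+\frac\epsilon2\Sigma^{-1}$. The only positive semidefinite solution of $N\Sigma N+\epsilon N=C$ is $N=\Theta(\Sigma,C)-\frac\epsilon2\Sigma^{-1}$.*

**Proof:** Let $Z$ be $\Sigma^{1/2}R\Sigma^{1/2}$ or $\Sigma^{1/2}N\Sigma^{1/2}$. The two equations become $(Z\mp\frac\epsilon2I)^2=\frac{\epsilon^2}4I+\Sigma^{1/2}C\Sigma^{1/2}$. In the first case, each eigenvalue $z>0$ of $Z$ satisfies $z(z-\epsilon)\ge0$, so $z\geq\epsilon$. Thus in both cases $Z\mp\frac\epsilon2I$ is the positive square root. Conversely, that root gives solutions of the required sign. $\square$

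Applying $\lambda-\log\lambda\ge1$ to the eigenvalues of $U^{-1}V$ gives, for $n\times n$ matrices $U,V\succ0$,

$$\operatorname{Tr}(U^{-1}V)-\log\det V\ge n-\log\det U,\quad\text{with equality only for }V=U.\tag{3}$$

## 3 Problem Formulation

### 3.1 The Hybrid System

As in [12], the event occurs at a fixed time $t^-=t^+\in(0,T)$. Mode 1 runs on $[a_1,b_1]=[0,t^-]$ with state in $\mathbb R^{n_1}$, and mode 2 runs on $[a_2,b_2]=[t^+,T]$ with state in $\mathbb R^{n_2}$. We drop the mode index, so $A,B,Q$ stand for $A_j(t),B_j(t),Q_j(t)$ in mode $j$. The dynamics are

$$dX=AX\,dt+B(u\,dt+\sqrt\epsilon\,dw),\qquad X(t^+)=\Xi X(t^-),\tag{4}$$

where $\Xi\in\mathbb R^{n_2\times n_1}$ is arbitrary and $w$ is a standard Wiener process. A control is *admissible* if it is progressively measurable and $\mathbb E\int_0^T\|u\|^2dt<\infty$. The underlying filtration is one for which $w$ is a Wiener process and $X(0)$ is known at time $0$.

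**Problem 1 (H-CS).** *Minimize*

$$\mathcal J_H(u)=\mathbb E\int_0^T\big[\|u\|^2+X'QX\big]dt\tag{5}$$

*over admissible controls, subject to (4) and*

$$X(0)\sim\mathcal N(m_0,\Sigma_0),\qquad X(T)\sim\mathcal N(m_T,\Sigma_T).\tag{6}$$

A *window* $[a,b]$ is either the interval of one mode or the whole horizon. A *Riccati solution* on a window is a symmetric $\Pi(t)$, defined on the entire window, such that

$$-\dot\Pi=A'\Pi+\Pi A-\Pi BB'\Pi+Q,\qquad\Pi(t^-)=\Xi'\Pi(t^+)\Xi.\tag{7}$$

Jump rules are imposed only when the window is the whole horizon. A Riccati solution is determined by its final value. A window is *reachable* if the noise-free system can be driven from $0$ at time $a$ to any state at time $b$.

*Assumptions.*

- **(A1)** $A_j,B_j,Q_j$ are continuous, $Q_j$ is symmetric, and $\Sigma_0,\Sigma_T\succ0$.
- **(A2)** $[0,T]$ is reachable.
- **(A3)** There is at least one Riccati solution $P$ on $[0,T]$.

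Assumption (A2) holds if mode 2 is controllable on its interval. The results of [12] rest on [4], where controllability is assumed on every subinterval.

Assumption (A3) is necessary for any solution of Riccati form, including the one asserted in [12]. It holds whenever $Q_1,Q_2\succeq0$. Indeed, for $Q\succeq0$ the smooth Riccati equation with a positive semidefinite final value has a positive semidefinite solution on the whole interval [8]. Apply this fact in mode 2 with $P(T)=0$, and then in mode 1 with $P(t^-)=\Xi'P(t^+)\Xi$.

### 3.2 Completion of Squares

Given a Riccati solution $\Pi$ on $[a,b]$, put $A_\Pi=A-BB'\Pi$. Define the closed-loop transition matrix to the final time and its Gramian by

$$\begin{gathered}\dot F(t)=-F(t)A_\Pi(t),\qquad F(b)=I,\qquad F(t^-)=F(t^+)\Xi,\\ G(t)=F(t)B(t),\qquad S(t)=\int_t^bGG'\,ds.\end{gathered}\tag{8}$$

Without a time argument, $F$ and $S$ mean $F(a)$ and $S(a)$.

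**Lemma 2.** *For any admissible $u$, let $v=u+B'\Pi X$. Then*

$$\begin{aligned}\mathbb E\int_a^b\big[\|u\|^2+X'QX\big]dt={}&\mathbb E\big[X(a)'\Pi(a)X(a)-X(b)'\Pi(b)X(b)\big]\\&+\epsilon\int_a^b\operatorname{Tr}(B'\Pi B)\,dt+\mathbb E\int_a^b\|v\|^2dt,\end{aligned}\tag{9a}$$

$$X(b)=FX(a)+\int_a^bG\,(v\,dt+\sqrt\epsilon\,dw).\tag{9b}$$

*Both identities also hold for the noise-free system, with $\epsilon=0$.*

**Proof:** See Appendix A. $\square$

## 4 Results for Arbitrary Jump Dynamics

### 4.1 The Two-Point Cost

On a reachable window, let $c(x,y)$ be the infimum of the cost over noise-free trajectories from $x$ at time $a$ to $y$ at time $b$.

**Lemma 3.** *For every Riccati solution $\Pi$ on a reachable window, $S\succ0$ and*

$$c(x,y)=x'\Pi(a)x-y'\Pi(b)y+(y-Fx)'S^{-1}(y-Fx).\tag{10}$$

*Hence $c(x,y)=x'\alpha x-2y'\beta x+y'\gamma y$, where the matrices*

$$\alpha=\Pi(a)+F'S^{-1}F,\qquad\beta=S^{-1}F,\qquad\gamma=S^{-1}-\Pi(b)\tag{11}$$

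*are the same for all Riccati solutions.*

**Proof:** For a fixed initial state, $u\mapsto v$ is a bijection of $L^2$. Its inverse is obtained by solving $\dot X=A_\Pi X+Bv$ with the jump rule. By (9b), reachability says that $v\mapsto\int Gv\,dt$ is onto, so $S\succ0$. The endpoint condition is $\int Gv\,dt=y-Fx$, and (9a) and (1) give (10). Finally, the definition of $c$ does not involve $\Pi$, so neither do its coefficients. $\square$

From now on, $\alpha,\beta,\gamma$ refer to $[0,T]$. They can be computed from the solution $P$ in (A3). By (11), every Riccati solution has $\Pi(T)+\gamma\succ0$. The next lemma is the converse.

**Lemma 4.** *Assume (A1)–(A3). For every $R\succ0$ there is exactly one Riccati solution on $[0,T]$ with $\Pi(T)=R-\gamma$.*

**Proof:** See Appendix B. $\square$

Thus $\Pi\mapsto R=S^{-1}$ is a bijection from the Riccati solutions on $[0,T]$ onto the positive definite matrices, and $RF=\beta$.

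### 4.2 The Optimal Controller

**Theorem 1 (Closed form for arbitrary jump dynamics).** *Assume (A1)–(A3). Exactly one Riccati solution $\Pi$ on $[0,T]$ satisfies*

$$F\Sigma_0F'+\epsilon S=\Sigma_T.\tag{12}$$

*Its boundary values are*

$$\Pi(T)=\tfrac\epsilon2\Sigma_T^{-1}-\gamma+\Theta(\Sigma_T,\beta\Sigma_0\beta'),\tag{13a}$$

$$\Pi(0)=\tfrac\epsilon2\Sigma_0^{-1}+\alpha-\Theta(\Sigma_0,\beta'\Sigma_T\beta).\tag{13b}$$

*The optimal control for Problem 1 is unique up to null sets and equals*

$$u^*(t)=-B(t)'\Pi(t)X(t)+G(t)'S^{-1}(m_T-Fm_0).\tag{14}$$

*Its cost is*

$$\mathcal J_H^*=c(m_0,m_T)+\operatorname{Tr}(\Pi(0)\Sigma_0)-\operatorname{Tr}(\Pi(T)\Sigma_T)+\epsilon\int_0^T\operatorname{Tr}(B'\Pi B)\,dt.\tag{15}$$

**Proof:** Multiplying (12) on both sides by $R=S^{-1}$ gives the equivalent equation

$$R\Sigma_TR-\epsilon R=\beta\Sigma_0\beta'.$$

By Lemma 1 it has exactly one root $R\succ0$. The bijection above gives existence and uniqueness of $\Pi$, and $\Pi(T)=R-\gamma$ is (13a).

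Next, let $N=\alpha-\Pi(0)$. By (11), $N=\beta'F=\beta'S\beta\succeq0$. Multiplying (12) by $\beta'$ on the left and $\beta$ on the right gives $N\Sigma_0N+\epsilon N=\beta'\Sigma_T\beta$. Lemma 1 now gives (13b).

Let $u$ be admissible and satisfy (6), and put $d=m_T-Fm_0$. All terms on the right of (9a) except $\mathbb E\int\|v\|^2dt$ are fixed by (6). Taking expectations in (9b) gives $\mathbb E\int Gv\,dt=d$. By (1) and (10), $\mathcal J_H(u)$ therefore equals the right side of (15) plus $\mathbb E\int\|v-v_d\|^2dt$.

The choice $v=v_d$ is the affine feedback (14), which is admissible. For this choice, (9b) reads

$$X(T)=m_T+F(X(0)-m_0)+\sqrt\epsilon\int_0^TG\,dw.$$

By (12), the law of $X(T)$ is $\mathcal N(m_T,\Sigma_T)$. So (14) is feasible and is the only minimizer. $\square$

## 5 Results for Invertible Jump Dynamics

Let $\Xi$ be invertible, and let $\Phi_j$ be the transition matrix of

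$$\dot x=Ax-BB'p,\qquad\dot p=-Qx-A'p$$

over the interval of mode $j$. The hybrid transition matrix of [12] is

$$\Phi^H=\begin{bmatrix}\Phi^H_{11}&\Phi^H_{12}\\\Phi^H_{21}&\Phi^H_{22}\end{bmatrix}\triangleq\Phi_2\begin{bmatrix}\Xi&0\\0&(\Xi')^{-1}\end{bmatrix}\Phi_1.$$

That paper couples (7) with a second equation for a symmetric $H(t)$:

$$-\dot H=A'H+HA+HBB'H-Q,\qquad H(t^-)=\Xi'H(t^+)\Xi,\tag{16a}$$

$$\Pi(0)+H(0)=\epsilon\Sigma_0^{-1},\qquad\Pi(T)+H(T)=\epsilon\Sigma_T^{-1}.\tag{16b}$$

**Theorem 2 (Invertible jump dynamics; [12, Theorem 1]).** *Assume (A1)–(A3) and let $\Xi$ be invertible. Then $\Phi^H_{12}$ is invertible, and (7), (16) have exactly one symmetric solution $(\Pi,H)$ on $[0,T]$. It is determined by*

$$\begin{aligned}\Pi(0)={}&\frac\epsilon2\Sigma_0^{-1}-(\Phi^H_{12})^{-1}\Phi^H_{11}\\&-\Sigma_0^{-\frac12}\Big(\frac{\epsilon^2}4I+\Sigma_0^{\frac12}(\Phi^H_{12})^{-1}\Sigma_T\big((\Phi^H_{12})'\big)^{-1}\Sigma_0^{\frac12}\Big)^{\frac12}\Sigma_0^{-\frac12},\\H(0)={}&\epsilon\Sigma_0^{-1}-\Pi(0).\end{aligned}\tag{17}$$

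*With this $\Pi$, the feedback (14) solves Problem 1.*

**Proof:** Let $\Pi$ be any Riccati solution. The covariance under the feedback $-B'\Pi X$ obeys

$$\dot\Sigma=A_\Pi\Sigma+\Sigma A_\Pi'+\epsilon BB',\qquad\Sigma(t^+)=\Xi\Sigma(t^-)\Xi',\qquad\Sigma(0)=\Sigma_0.$$

It stays positive definite because $\Xi$ is invertible. Its scaled inverse $\Omega=\epsilon\Sigma^{-1}$ satisfies

$$-\dot\Omega=A_\Pi'\Omega+\Omega A_\Pi+\Omega BB'\Omega,\qquad\Omega(t^-)=\Xi'\Omega(t^+)\Xi.$$

Subtracting (7) shows that $H=\Omega-\Pi$ solves (16a) with $H(0)=\epsilon\Sigma_0^{-1}-\Pi(0)$. This initial value problem has no other solution. The second condition in (16b) thus says $\Sigma(T)=\Sigma_T$, which is (12). Theorem 1 gives existence, uniqueness and optimality.

It remains to express $\alpha$ and $\beta$ through $\Phi^H$. Take any trajectory $(x,p)$ with $x(t^+)=\Xi x(t^-)$ and $\Xi'p(t^+)=p(t^-)$, and set $q=p-\Pi x$. By (7),

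$$\dot q=-A_\Pi'q,\qquad q(t^-)=\Xi'q(t^+),$$

so $q(t)=F(t)'q(T)$. Now $x$ is a noise-free trajectory with $u=-B'p$, that is, with $v=-G'q(T)$. Hence (9b) gives $x(T)=Fx(0)-Sq(T)$, and

$$p(0)=\Pi(0)x(0)+F'q(T)=\alpha x(0)-\beta'x(T).$$

Substitute $x(T)=\Phi^H_{11}x(0)+\Phi^H_{12}p(0)$. Since $x(0)$ and $p(0)$ are arbitrary, $\beta'\Phi^H_{12}=-I$ and $\alpha=\beta'\Phi^H_{11}$. Therefore $\beta'=-(\Phi^H_{12})^{-1}$ and $\alpha=-(\Phi^H_{12})^{-1}\Phi^H_{11}$, and (13b) becomes (17). $\square$

**Remark 1.** The formula in [12] is the case $\epsilon=1$. Its second line is printed as $H_1(0)=\Sigma_0-\Pi_0$, where the boundary condition requires $\Sigma_0^{-1}$.

**Remark 2.** The proofs so far apply unchanged to finitely many events at fixed times, with the jump rules imposed at each event.

## 6 Results for Rectangular Jump Dynamics

Theorem 1 already covers every $\Xi$. This section shows that the SDP of [12] gives the same solution. To write down that program, one needs the following assumption.

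- **(A4)** The interval of each mode $j$ is reachable and carries a Riccati solution $\hat\Pi_j$ with $\hat\Pi_j(b_j)=0$.

The second requirement is automatic for $Q_j\succeq0$. Let $\hat F_j,\hat S_j$ be the matrices (8) for $\hat\Pi_j$. By Lemma 3, the two-point cost of mode $j$ has coefficients

$$\alpha_j=\hat\Pi_j(a_j)+\hat F_j'\hat S_j^{-1}\hat F_j,\qquad\beta_j=\hat S_j^{-1}\hat F_j,\qquad\gamma_j=\hat S_j^{-1}.$$

The program has variables $W_1,W_2,\Sigma^-,\Sigma^+,Y_1,Y_2$. It minimizes

$$\begin{aligned}\mathcal J_{\rm SDP}={}&\frac1\epsilon\Big[\operatorname{Tr}(\gamma_1\Sigma^-)-2\operatorname{Tr}(\beta_1'W_1)+\operatorname{Tr}(\alpha_2\Sigma^+)-2\operatorname{Tr}(\beta_2'W_2)\Big]\\&-\log\det Y_1-\log\det Y_2\end{aligned}\tag{18a}$$

subject to

$$Y_1=\begin{bmatrix}\Sigma_0&W_1'\\W_1&\Sigma^-\end{bmatrix}\succ0,\quad Y_2\succ0,\quad\Sigma^+=\Xi\Sigma^-\Xi',\quad\begin{bmatrix}\Sigma^+&W_2'\\W_2&\Sigma_T-Y_2\end{bmatrix}\succeq0.\tag{18b}$$

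These constraints imply $\Sigma^-\succ0$ and $\Sigma^+\succeq0$. Allowing singular $Y_2$ changes nothing, since the objective is then $+\infty$.

**Theorem 3 (General jump dynamics; [12, Theorem 2], corrected).** *Assume (A1)–(A4), and let $\Xi$ be arbitrary. The program (18) has exactly one minimizer. It consists of the following moments of the optimal process of Problem 1:*

$$\Sigma^\pm=\operatorname{Cov}X(t^\pm),\qquad W_j=\operatorname{Cov}\big(X(b_j),X(a_j)\big),\qquad Y_2=\operatorname{Cov}\big(X(T)\mid X(t^+)\big).$$

*The optimal controller is recovered from $\Pi(T)=\epsilon Y_2^{-1}-\gamma_2$. The optimal values satisfy $\mathcal J_H^*=\epsilon\min\mathcal J_{\rm SDP}+\kappa$, where*

$$\begin{aligned}\kappa={}&c(m_0,m_T)+\operatorname{Tr}(\alpha_1\Sigma_0)+\operatorname{Tr}(\gamma_2\Sigma_T)+\epsilon\log\det\Sigma_0\\&+\epsilon\sum_{j=1}^2\Big[\int_{a_j}^{b_j}\operatorname{Tr}(B'\hat\Pi_jB)\,dt+\log\det(\epsilon\hat S_j)-n_j\Big].\end{aligned}\tag{19}$$

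**Proof:** For a feasible point, define

$$\Gamma_1=Y_1,\quad\Gamma_2=\begin{bmatrix}\Sigma^+&W_2'\\W_2&\Sigma_T\end{bmatrix},\quad V_1=\Sigma^--W_1\Sigma_0^{-1}W_1',\quad V_2=Y_2.$$

Then $V_j\succ0$, $D_j\triangleq\Gamma_j-\operatorname{diag}(0,V_j)\succeq0$, and $\det Y_1=\det\Sigma_0\det V_1$. Let $C_j$ be the symmetric matrix of the two-point cost of mode $j$. The bracket in (18a) equals

$$\operatorname{Tr}(C_1\Gamma_1)+\operatorname{Tr}(C_2\Gamma_2)-\operatorname{Tr}(\alpha_1\Sigma_0)-\operatorname{Tr}(\gamma_2\Sigma_T).$$

We now compute $C_j$ from the *optimal* Riccati solution $\Pi$ of Theorem 1, as Lemma 3 permits. Let $F_j,S_j$ be the matrices (8) for its restriction to mode $j$, and let $L_j=[-F_j\;\;I]$. By (10),

$$C_j=\operatorname{diag}\big(\Pi(a_j),-\Pi(b_j)\big)+L_j'S_j^{-1}L_j.$$

The terms at the event cancel, because $\operatorname{Tr}(\Pi(t^+)\Xi\Sigma^-\Xi')=\operatorname{Tr}(\Pi(t^-)\Sigma^-)$. Also $L_j\Gamma_jL_j'=L_jD_jL_j'+V_j$. Hence

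$$\mathcal J_{\rm SDP}=k+\sum_{j=1}^2\Big[\operatorname{Tr}\big((\epsilon S_j)^{-1}L_jD_jL_j'\big)+\operatorname{Tr}\big((\epsilon S_j)^{-1}V_j\big)-\log\det V_j\Big],$$

with the constant

$$k=\tfrac1\epsilon\operatorname{Tr}\big((\Pi(0)-\alpha_1)\Sigma_0\big)-\tfrac1\epsilon\operatorname{Tr}\big((\Pi(T)+\gamma_2)\Sigma_T\big)-\log\det\Sigma_0.$$

The first trace in each bracket is nonnegative. By (3),

$$\mathcal J_{\rm SDP}\ge k+\sum_{j=1}^2\big[n_j-\log\det(\epsilon S_j)\big],\tag{20}$$

with equality exactly when $V_j=\epsilon S_j$ and $D_jL_j'=0$ for both $j$. Written out, these conditions are

$$\begin{aligned}W_1&=F_1\Sigma_0,&\Sigma^-&=F_1\Sigma_0F_1'+\epsilon S_1,\\W_2&=F_2\Sigma^+,&\Sigma_T&=F_2\Sigma^+F_2'+\epsilon S_2,\qquad Y_2=\epsilon S_2.\end{aligned}\tag{21}$$

Together with $\Sigma^+=\Xi\Sigma^-\Xi'$, they determine every variable.

Under (14) the input $v$ is deterministic. So (9b), applied in each mode, shows that the moments of the optimal process satisfy (21). These moments are feasible, since $V_j=\epsilon S_j\succ0$ and $D_j$ is the covariance of the pair $(X(a_j),F_jX(a_j))$. They therefore form the unique minimizer. By (11), $\Pi(T)=S_2^{-1}-\gamma_2=\epsilon Y_2^{-1}-\gamma_2$.

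For the optimal value, Liouville's formula gives $\log\det F_j=\int_{a_j}^{b_j}\operatorname{Tr}(A-BB'\Pi)\,dt$, and likewise for $\hat F_j$. Taking determinants in $S_j^{-1}F_j=\hat S_j^{-1}\hat F_j$ yields

$$\int_{a_j}^{b_j}\operatorname{Tr}(B'\Pi B)\,dt+\log\det S_j=\int_{a_j}^{b_j}\operatorname{Tr}(B'\hat\Pi_jB)\,dt+\log\det\hat S_j.$$

Subtracting $\epsilon$ times the right side of (20) from (15) now gives (19). $\square$

**Remark 3.** In (18) we read three items of [12] as its derivation requires:

- The block form of $Y_1$ is a constraint.
- The transition matrices are those of $A_j-B_jB_j'\hat\Pi_j$.
- The Gramians propagate the noise to the end of each interval.

One further change is substantive. The objective in [12] lacks the term $\frac1\epsilon\operatorname{Tr}(\hat\Pi_2(t^+)\Sigma^+)$, which enters (18a) through $\alpha_2$. This term vanishes when $Q_2=0$, but it cannot be dropped in general.

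To see this, take scalar modes with $A_j=0$, $B_j=\Xi=1$, $Q_1=0$ and $Q_2=1$. Then $\hat\Pi_2(t^+)=\tanh(T-t^+)>0$. Put $\sigma=\Sigma^-=\Sigma^+$ and eliminate $Y_2=\Sigma_T-W_2^2/\sigma$. Both objectives become smooth functions of $(\sigma,W_1,W_2)$ on an open set. At the minimizer of (18), the objective without the term has $\sigma$-derivative $-\hat\Pi_2(t^+)/\epsilon\ne0$. For fixed $\sigma$, both objectives select the same $W_1,W_2$. Hence the program without the term does not return the optimal pre-event variance.

## 7 Numerical Example

The following jump to a higher dimension can be checked by hand. Take $\epsilon=1$, $t^-=1$, $T=2$, zero means, $A_j=0$, $Q_j=0$, and

$$B_1=1,\quad B_2=I_2,\quad\Xi=[1\;\;0]',\quad\Sigma_0=4,\quad\Sigma_T=\operatorname{diag}(2,\tfrac12).$$

The solution $P=0$ gives $\alpha=\frac12$, $\beta=[\frac12\;\;0]'$ and $\gamma=\operatorname{diag}(\frac12,1)$. Formula (13a) yields $\Pi(T)=\operatorname{diag}(\frac12,1)$, so

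$$\Pi(t)=\frac1{4-t}\ \text{ in mode 1},\qquad\Pi(t)=\operatorname{diag}\Big(\frac1{4-t},\frac1{3-t}\Big)\ \text{ in mode 2}.$$

The value $\Pi(0)=\frac14$ agrees with (13b). The closed-loop matrices are $F_1=S_1=\frac34$ and $F_2=S_2=\operatorname{diag}(\frac23,\frac12)$. Thus $\Sigma^-=3$, the post-event covariance $\Sigma^+=\operatorname{diag}(3,0)$ is singular, and $F_2\Sigma^+F_2'+S_2=\Sigma_T$ as required.

The minimizer of (18) has $W_1=3$, $W_2=\operatorname{diag}(2,0)$ and $Y_2=\operatorname{diag}(\frac23,\frac12)$, with value $-4$. Since $\kappa=\frac72+\log4$, Theorem 3 gives $\mathcal J_H^*=\log4-\frac12$, in agreement with (15).

## 8 Conclusion

Under (A1)–(A3), covariance steering through a linear jump of any rank reduces to one quadratic equation for the inverse closed-loop Gramian. The formula of [12] for invertible jumps is its solution written in Hamiltonian coordinates. Under (A4), the corrected SDP is solved by the moments of the same optimal process. The argument uses that the event time is fixed and that noise and control enter through the same channel. It does not address event times that vary with the sample path.

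## Appendix A. Proof of Lemma 2

Within each mode, Itô's rule with (7) and (8) gives

$$d(X'\Pi X)=\big[\|v\|^2-\|u\|^2-X'QX+\epsilon\operatorname{Tr}(B'\Pi B)\big]dt+2\sqrt\epsilon\,X'\Pi B\,dw,$$

$$d\big(F(t)X\big)=G\,(v\,dt+\sqrt\epsilon\,dw).$$

By the jump rules in (4), (7) and (8), both $X'\Pi X$ and $F(t)X$ are continuous at the event. Integrating the second identity gives (9b). For an admissible control, $\mathbb E\int\|X\|^2dt<\infty$, so the stochastic integral in the first identity has mean zero. Integrating it and taking expectations gives (9a). $\square$

## Appendix B. Proof of Lemma 4

Uniqueness holds because (7) is solved backward from $T$. For existence, let $F(t),G(t),S(t)$ be the matrices (8) for the solution $P$ of (A3), and put $\Lambda=R-S(0)^{-1}$.

We first show that $I+S(t)\Lambda$ is invertible for every $t$. Let $U=S(t)^{1/2}$. Since $U^2\preceq S(0)$, we have $US(0)^{-1}U\preceq I$. Therefore

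$$I+U\Lambda U=\big(I-US(0)^{-1}U\big)+URU$$

is a sum of two positive semidefinite matrices. A null vector $z$ of the second has $Uz=0$, so the first maps it to $z$. The sum is thus positive definite, and $\det(I+S(t)\Lambda)=\det(I+U\Lambda U)>0$.

The matrix

$$K(t)=\Lambda(I+S(t)\Lambda)^{-1}=(I+\Lambda S(t))^{-1}\Lambda$$

is symmetric and continuous, with $K(T)=\Lambda$ and $\dot K=KGG'K$. By (8), $\Delta(t)=F(t)'K(t)F(t)$ satisfies

$$-\dot\Delta=A_P'\Delta+\Delta A_P-\Delta BB'\Delta,\qquad\Delta(t^-)=\Xi'\Delta(t^+)\Xi.$$

Adding these equations to (7) for $P$ shows that $\Pi=P+\Delta$ is a Riccati solution. By (11) applied to $P$, its final value is $P(T)+R-S(0)^{-1}=R-\gamma$. $\square$

## References

[1] O. D. Akyildiz, P. Del Moral, and J. Míguez. Gaussian entropic optimal transport: Schrödinger bridges and the Sinkhorn algorithm. arXiv:2412.18432.

[2] R. W. Brockett. *Finite Dimensional Linear Systems*. Wiley, 1970.

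[3] Y. Chen, T. T. Georgiou, and M. Pavon. Optimal steering of a linear stochastic system to a final probability distribution, Part I. *IEEE Transactions on Automatic Control*, 61(5):1158–1169, 2016.

[4] Y. Chen, T. T. Georgiou, and M. Pavon. Optimal steering of a linear stochastic system to a final probability distribution, Part III. arXiv:1608.03622, 2016.

[5] V. Ciccone, Y. Chen, T. T. Georgiou, and M. Pavon. Regularized transport between singular covariance matrices. arXiv:2006.10000, 2020.

[6] A. Hotz and R. E. Skelton. Covariance control theory. *International Journal of Control*, 46(1):13–32, 1987.

[7] H. Janati, B. Muzellec, G. Peyré, and M. Cuturi. Entropic optimal transport between unbalanced Gaussian measures has a closed form. arXiv:2006.02572, 2020.

[8] R. E. Kalman. Contributions to the theory of optimal control. *Boletín de la Sociedad Matemática Mexicana*, 5:102–119, 1960.

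[9] N. J. Kong, J. J. Payne, J. Zhu, and A. M. Johnson. Saltation matrices: The essential tool for linearizing hybrid dynamical systems. *Proceedings of the IEEE*, 112(6), 2024.

[10] F. Liu and P. Tsiotras. Optimal covariance steering for continuous-time linear stochastic systems with additive noise. arXiv:2206.11201, 2022.

[11] A. M. H. Teter, W. Wang, S. Shivakumar, and A. Halder. Markov kernels, distances and optimal control: A parable of linear quadratic non-Gaussian distribution steering. arXiv:2504.15753, 2025.

[12] H. Yu, D. Frias Franco, A. M. Johnson, and Y. Chen. Optimal covariance steering of linear stochastic systems with hybrid transitions. arXiv:2410.13222, 2024.
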